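\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Note}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\op}{o_\nu}
\newcommand{\ind}{\mathbf 1}

\title{Choosing the atom from the data:\\
sharp limits for regenerative block empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative block empirical likelihood cuts a Markov chain at its visits to an
atom, and has a chi-square limit when that atom is fixed in advance. We
determine how many blocks $k_n$ must be required when the atom may be picked in
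any way after seeing the $n$ observations. The chain is positive recurrent, the
atom is taken from a countable disjoint family, and the estimating equation is
just identified, with square integrable block sums. For geometrically ergodic
chains there are two thresholds: $k_n\gg\log n$ excludes undercoverage, and
$k_n\gg\log n\,\log\log\log n$ gives the chi-square limit. One i.i.d.\ sequence
shows that both are necessary. For that sequence, when
$k_n\sim C\log n\,\log\log\log n$, the worst choice inflates the variance by
exactly $1+2/C$. If the return time is only known to have a moment of order
$\kappa\ge2$, the sharp threshold is $n^{1/\kappa}$. Counting only the blocks
that meet the most visited atom restores the logarithmic thresholds, with no
further condition on the return time.
\end{abstract}

\noindent\textbf{Keywords:} empirical likelihood, regeneration, post-selection
inference, law of the iterated logarithm\\
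\textbf{MSC codes:} 62M05, 62G15, 60J10, 60F15

\section{Introduction}

Empirical likelihood goes back to \citet{ow88}. It turns an estimating equation
into a confidence region with a $\chi^2$ calibration, and it spares the user
the estimation of a variance. With dependent observations it is applied to
blocks. \citet{kitamura97} takes blocks of a fixed length, which has to be
tuned. For Markov chains, \citet{hk11} cuts the trajectory at its visits to an
atom, as in the regenerative bootstrap of \citet{BC06}. The resulting
Regenerative Block Empirical Likelihood (ReBEL) has i.i.d.\ blocks and no block
length to tune. Its log-likelihood ratio is asymptotically $\chi^2$ under second
moment conditions.

One choice remains. Every state of a discrete chain is an atom, and
\citet[Section~2.2]{hk11} lets the user decide among them, with the most visited
state as a suggestion. The theorem, however, concerns an atom fixed before the
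data are seen. A sample of size $n$ can offer $n^{1-o(1)}$ atoms, each with its
own confidence region. A user who inspects them and reports one is no longer
covered by the theorem. The obvious safeguard is to demand at least $k_n$
blocks, since their number plays the part of a sample size. We ask how large
$k_n$ has to be.

The role of the return state is a classical topic in simulation. \citet{GI87}
and \citet{calvin94} study which asymptotic quantities depend on it, and
\citet{CN98} combine two sequences of regenerations. These results are about
fixed states. Recent work on the wild regenerative bootstrap \citep{CC25} and on
regenerative concentration inequalities \citep{jerison26,BA26} also starts from
one given regeneration scheme. We know of no earlier result that is uniform over
the atoms of a chain, and of no lower bound on $k_n$.

We work with a just-identified equation whose block sums have a second moment.
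For geometrically ergodic chains the answer consists of two thresholds. No
selection rule can make the region asymptotically undercover if
$k_n/\log n\to\infty$. The $\chi^2$ limit holds for every rule if
$k_n/(\log n\,\log\log\log n)\to\infty$. We construct an i.i.d.\ sequence for
which each of the two conditions is also necessary, and we find the exact
constant at the second threshold. Between the thresholds a selected region is
valid, but it can be too long by an arbitrary factor. When the return time has
only a moment of order $\kappa\ge2$, the requirement jumps to $n^{1/\kappa}$
blocks, and this too is sharp. The jump is due to visits that come in clusters,
and a change in the way blocks are counted removes it.

The problem is one of quadratic variation along selected partitions, and we
borrow from that literature. A logarithmic threshold appears in the theorem of
\citet{dudley73} on deterministic partitions of a Brownian path, shown to be
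sharp by \citet{vega74}. The combination of the law of the iterated logarithm
with a covering argument is due to \citet{taylor72}; see \citet{LL15} for random
walks. Those authors treat either one sequence of partitions or all partitions.
The atoms of a chain supply an intermediate class, and the triple logarithm
comes from the size of that class.

Section~\ref{prelim} fixes the notation. Section~\ref{bounded} gives the two
thresholds and Section~\ref{general} treats chains with large clusters.
Section~\ref{examples} contains the examples showing that these results cannot
be improved. All theorems are proved in the appendix.

\section{Preliminary statement}\label{prelim}

\subsection{Framework}

Let $X$ be a positive Harris recurrent chain on $E$, with invariant probability
$\mu$ and an arbitrary initial law $\nu$. We observe $X_1,\dots,X_n$. The
parameter $\theta_0\in\mathbb R^p$ satisfies $\EE_\mu[m(X,\theta_0)]=0$, where
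$m$ takes its values in $\mathbb R^p$. We write $\op(\cdot)$ and
$\mathcal O_\nu(\cdot)$ for orders in $\PP_\nu$-probability, and
$\log_3n=\log\log\log n$. For $\alpha\in(0,1)$, $x_\alpha$ is the $1-\alpha$
quantile of the $\chi^2_p$ distribution, whose distribution function is
$F_{\chi^2_p}$.

\subsection{Families of atoms}

An atom is a set $A$ with $\mu(A)>0$ whose points all have the same transition
law. Let $\PP_A$ be the law of the chain started in $A$, and
$\tau_A=\inf\{i\ge1:X_i\in A\}$. Cutting the sample after each visit to $A$
gives a first block, $l_n(A)$ complete blocks $B^A_1,\dots,B^A_{l_n(A)}$ and a
last block. We denote by $h_n(A)$ the greatest length of a block, the first and
the last included. The sum of $m(X_i,\theta)$ over a block $B$ is
$M(B,\theta)$.

Throughout, $\cA$ is a countable family of pairwise disjoint atoms. The main
example is the family of all states of a discrete chain. Fix a reference atom
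$O\in\cA$ and put $\bar\tau=\EE_O[\tau_O]$. The first two conditions below are
those of \citet{hk11}.

\medskip\noindent\textbf{Return time and block-moment conditions:}
\[
\textbf{H0}(\kappa):\ \EE_O[\tau_O^\kappa]<\infty,\qquad
\textbf{H1}(2,m):\ \EE_O\Big[\Big(\sum_{i=1}^{\tau_O}\|m(X_i,\theta_0)\|\Big)^2\Big]<\infty .
\]
Whenever $\textbf{H1}(2,m)$ is assumed, we also assume that
$\Sigma=\bar\tau^{-1}\EE[M(B^O_1,\theta_0)M(B^O_1,\theta_0)']$ has full rank.
By the central limit theorem for atomic chains \citep[Section~17.2]{MT09},
\[
W_n=\sum_{i=1}^nm(X_i,\theta_0)\quad\text{satisfies}\quad
T_n=\frac1nW_n'\Sigma^{-1}W_n\xrightarrow[n\to\infty]{\mathcal L}\chi^2_p .
\]
The variable $T_n$ involves no atom and will be our benchmark.

Given that an excursion from $O$ reaches $A\ne O$, the number of its visits to
$A$ is geometric, with mean $s_A=1/\PP_A(\tau_O<\tau_A)$. We call $s_A$ the
cluster size of $A$, and set $s_O=1$.

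\medskip\noindent\textbf{Cluster condition:}
\[
\textbf{HC}:\ s=\limsup_{A\in\cA}s_A<\infty .
\]
The upper limit is taken along any enumeration of $\cA$, and $s=1$ if $\cA$ is
finite. If $\EE_O[e^{\gamma\tau_O}]<\infty$ for some $\gamma>0$, then each of
these geometric variables has a finite exponential moment of order $\gamma$, so
$s_A\le(1-e^{-\gamma})^{-1}$. Hence \textbf{HC} holds for every geometrically
ergodic chain \citep[Chapter~15]{MT09}.

\section{The case of bounded clusters}\label{bounded}

\subsection{Algorithm}

Let $k_n\ge1$ be a sequence of integers with $k_n=o(n)$.

\begin{algorithm}[ReBEL with a selected atom]\label{algo}\
\begin{enumerate}
\item List the admissible atoms, $\cA_n=\{A\in\cA:\ l_n(A)\ge k_n\}$.
\item For each of them, compute the ReBEL statistic and region
\[
r_n(\theta;A)=\sup_{\lambda\in\mathbb R^p}\sum_{j=1}^{l_n(A)}
\log\big[1+\lambda'M(B_j^A,\theta)\big],\qquad
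C_{n,\alpha}(A)=\{\theta:\ 2r_n(\theta;A)\le x_\alpha\},
\]
where $\log x=-\infty$ for $x\le0$.
\item Choose $\widehat A_n\in\cA_n$ by any measurable function of the sample,
and report $C_{n,\alpha}(\widehat A_n)$.
\end{enumerate}
\end{algorithm}

We call $\widehat A_n$ a \emph{rule}. The set $\cA_n$ contains $O$ with
probability tending to one, so the value of a rule when $\cA_n$ is empty does
not matter.

\subsection{Main theorem}

\begin{theorem}\label{main}
Assume $\textbf{\upshape H1}(2,m)$ and \textbf{\upshape HC}.
\begin{enumerate}
\item[(a)] If $k_n/\log n\to\infty$, then
\[
\max_{A\in\cA_n}2r_n(\theta_0;A)\le T_n+\op(1).
\]
Every rule therefore satisfies
$\liminf_n\PP_\nu(\theta_0\in C_{n,\alpha}(\widehat A_n))\ge1-\alpha$.
\item[(b)] If $\liminf_n k_n/(\log n\,\log_3n)\ge C$, with $0<C\le\infty$, then
in addition
\[
\min_{A\in\cA_n}2r_n(\theta_0;A)\ge\frac{T_n}{1+2s/C}-\op(1).
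\]
When $C=\infty$, every rule satisfies
$2r_n(\theta_0;\widehat A_n)\xrightarrow{\mathcal L}\chi^2_p$.
\end{enumerate}
\end{theorem}

No correction for multiplicity is made, although the number of admissible atoms
may be $n^{1-o(1)}$.

\begin{remark}[\underline{Why there are two thresholds}]
Here is the heuristic behind the proofs. An atom with $g$ expected visits avoids
a prescribed set of $\varphi n$ times with probability about $e^{-g\varphi}$.
With nearly $n$ atoms at hand, we can therefore place gaps of total length
$n\log n/g$ wherever we like. Gaps placed where the partial sums hardly move
remove a fraction $\log n/g$ of the variance. Gaps can also be placed where the
partial sums are unusually large. About $\log g$ scales of length are available,
so their contribution can be multiplied by $2\log\log g$. For $g$ near $\log n$
this factor is $2\log_3n$. The distinction is of course asymptotic, since
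$\log_3n<1$ for $n\le10^6$.
\end{remark}

\section{The case of general atomic chains}\label{general}

Without \textbf{HC}, many visits to an atom may all belong to one excursion. The
number of blocks is then a poor measure of information, and far more blocks are
needed.

\begin{theorem}\label{poly}
Assume $\textbf{\upshape H1}(2,m)$ and $\textbf{\upshape H0}(\kappa)$ for some
$\kappa\ge2$. If $\liminf_nk_n/n^{1/\kappa}>0$, then
\[
\max_{A\in\cA_n}|2r_n(\theta_0;A)-T_n|=\op(1).
\]
\end{theorem}

Under the conditions $\textbf{H0}(2)$ and $\textbf{H1}(2,m)$ of \citet{hk11},
any atom with $c\sqrt n$ blocks may thus be used. Smaller counts become safe if
each cluster is counted once. Let $\widehat O_n$ be a most visited atom of
$\cA$, and let $\tilde l_n(A)$ be the number of complete blocks at $A$ that
contain a visit to $\widehat O_n$.

\begin{theorem}\label{commute}
Assume $\textbf{\upshape H1}(2,m)$ only, and replace $l_n(A)$ by $\tilde l_n(A)$
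in step~1 of Algorithm~\ref{algo}. Then both parts of Theorem~\ref{main} hold
with $s=1$.
\end{theorem}

Only the admission test changes. The statistic is still computed from all the
complete blocks.

\section{Some counterexamples}\label{examples}

In this section $p=1$, $m(x,\theta)=f(x)-\theta$ with $f$ bounded, the state
space is countable, and $\cA$ is the family of all states.

\subsection{An i.i.d.\ sequence}

The state space consists of two states $+$ and $-$, and of groups indexed by
$h\ge1$. Group $h$ has $\lceil e^{\sqrt h}\rceil$ states. The $X_i$ are i.i.d.
The states $+$ and $-$ have probability $1/4$ each, and each state of group $h$
has probability
\[
q_h=\frac{3}{\pi^2h^2\lceil e^{\sqrt h}\rceil}.
\]
Let $f(\pm)=\pm\sqrt2$, and $f=0$ elsewhere. Then $\theta_0=0$ and $\Sigma=1$.
With $O=\{+\}$, all the conditions of Section~\ref{prelim} hold, and $s=1$
because $s_A=1+4\mu(A)$ for $A\neq O$.

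Let $\bar f_n$ be the sample mean of $f$. For $v>0$, let $\widehat A_n^v$
minimize
\begin{equation}\label{rule}
\Big|\frac1n\sum_{j=1}^{l_n(A)}M(B_j^A,\bar f_n)^2-v\Big|+\frac{h_n(A)}n
\end{equation}
over $A\in\cA_n$. This rule does not use $\theta_0$.

\begin{theorem}\label{iid}
For this sequence, suppose that either
\begin{enumerate}
\item[(a)] $v<1$ and $\limsup_nk_n/\log n<v/(1-v)$, or
\item[(b)] $v>1$ and $\limsup_nk_n/(\log n\,\log_3n)<2/(v-1)$.
\end{enumerate}
Then $h_n(\widehat A^v_n)=\op(n)$ and, for every fixed $t\in\mathbb R$,
\[
2r_n(t/\sqrt n;\widehat A_n^v)=\frac{(W_n/\sqrt n-t)^2}{v}+\op(1).
\]
In particular
$\PP_\nu(\theta_0\in C_{n,\alpha}(\widehat A^v_n))\to F_{\chi^2_1}(vx_\alpha)$.
The same holds when $\tilde l_n$ replaces $l_n$ in the definition of $\cA_n$.
\end{theorem}

The selected interval thus behaves as if the variance were $v$ instead of $1$.
Every one of its blocks is a vanishing fraction of the sample, so the failure is
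not caused by dropping the first and last blocks. With $k_n\sim\log n$, any
$v>1/2$ is available, and a nominal level of $95\%$ can be brought down to
$84\%$. With $k_n=o(\log n)$, the limiting coverage can be any number in
$(0,1)$.

\begin{corollary}\label{iff}
For this sequence the following hold.
\begin{enumerate}
\item[(a)] The lower limit of the coverage is at least $1-\alpha$ for every rule
if and only if $k_n/\log n\to\infty$.
\item[(b)] The $\chi^2_1$ limit holds for every rule if and only if
$k_n/(\log n\,\log_3n)\to\infty$.
\item[(c)] If $k_n\sim C\log n\,\log_3n$ with $0<C<\infty$, then
\[
\max_{A\in\cA_n}2r_n(\theta_0;A)=T_n+\op(1),\qquad
\min_{A\in\cA_n}2r_n(\theta_0;A)=\frac{T_n}{1+2/C}+\op(1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency in (a) and (b) is Theorem~\ref{main}. If one of the ratios is
bounded along a subsequence, set $k_n=1$ off that subsequence and apply
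Theorem~\ref{iid} with $v$ close enough to $1$. In (c), Theorem~\ref{main} gives
one inequality for each extreme. The other comes from the fixed atom $O$ for the
maximum, and from Theorem~\ref{iid}(b) with $v\uparrow1+2/C$ for the minimum.
\end{proof}

\subsection{A chain with sticky states}

The rate in Theorem~\ref{poly} cannot be lowered either.

\begin{theorem}\label{sticky}
Let $\kappa\ge2$ and $k_n=o(n^{1/\kappa})$. There exist an irreducible aperiodic
chain and a bounded $f$ satisfying $\textbf{\upshape H0}(\kappa)$ and
$\textbf{\upshape H1}(2,m)$, and a rule that does not use $\theta_0$, such that
\[
\liminf_{n\to\infty}\PP_\nu\big(\theta_0\in C_{n,\alpha}(\widehat A_n)\big)=0
\quad\text{for every }\alpha\in(0,1).
\]
\end{theorem}

\section{Conclusion}

The $\chi^2$ limit of ReBEL survives an arbitrary choice of the atom as long as
the atom has enough blocks, and we have found how many are enough. In practice
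the count $\tilde l_n(A)$ is the one to look at, because its thresholds do not
depend on the tail of the return time.

Some questions remain. For $k_n\sim c\log n$, Theorem~\ref{iid} bounds the worst
limiting coverage from above by $F_{\chi^2_1}(cx_\alpha/(1+c))$, but we have not
determined its value. We have also left aside over-identified equations, and
the approximate regenerations built from an estimated transition density.

\appendix
\section{Proofs}

\subsection{Lemmas for the reference cycles}

The statistic is invariant under invertible linear maps of $m$, so we take
$\Sigma=\mathrm{Id}$. The abbreviation w.h.p.\ means with probability tending to
one. Constants $c$, $c'$ may change from line to line. Put
\[
V_n(A)=\sum_{j=1}^{l_n(A)}M(B_j^A,\theta_0)M(B_j^A,\theta_0)' .
\]

Let $\tau(0)<\tau(1)<\cdots$ be the times $i\geq1$ at which $X_i\in O$, and
$\tau(-1)=0$. \emph{Cycle} $j$ is the stretch of path over
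$(\tau(j-1),\tau(j)]$. Let $Y_j$ and $Z_j$ be the sums of $m(X_i,\theta_0)$ and
of $\|m(X_i,\theta_0)\|$ over it. The cycles $j\ge1$ are i.i.d., with
$\EE Y_j=0$, $\EE Y_jY_j'=\bar\tau\,\mathrm{Id}$ and $\EE Z_j^2<\infty$. The
index $N_n=\max\{j:\tau(j)\le n\}$ satisfies $N_n\bar\tau/n\to1$ a.s. We fix a
deterministic $N=N(n)$ such that $N\bar\tau/n\to1$ and $N_n<N$ w.h.p., and we
work on that event.

For an integer interval $I$, write $Y(I)=\sum_{j\in I}Y_j$, and similarly for
other sequences. Donsker's theorem and $\EE Z_1^2<\infty$ give, for every
$\delta_n\to0$,
\begin{equation}\label{tight}
\max_{I\subset[1,N],\,|I|\le\delta_nn}\|Y(I)\|=\op(\sqrt n),\qquad
\max_{0\le j\le N}Z_j=\op(\sqrt n).
\end{equation}

A cycle $j\ge1$ is \emph{marked} by $A$ if it visits $A$. Let $\pi_A>0$ be the
probability of this event, and $g_A=N\pi_A$. The atoms being disjoint,
$\sum_A\pi_A\le\bar\tau$. For $L\le N$, let $\cP_A(L)$ be the partition of
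$\{1,\dots,L\}$ obtained by cutting after each marked index. Set
\[
\widetilde V_A=\sum_{I\in\cP_A(N_n)}Y(I)Y(I)' .
\]

The first lemma is a deterministic form of the usual quadratic expansion.

\begin{lemma}\label{quad}
Let $y_1,\dots,y_l\in\mathbb R^p$ be such that $V=\sum y_jy_j'$ is invertible.
Put $S=\sum y_j$, $T=S'V^{-1}S$ and $b=\max y_j'V^{-1}y_j$. If $bT\le1/400$, then
$r=\sup_\lambda\sum\log(1+\lambda'y_j)$ satisfies $|2r-T|\le54\,T\sqrt{bT}$.
\end{lemma}

\begin{proof}
The case $T=0$ is clear. On the ellipsoid $\lambda'V\lambda\le9T$ we have
$|\lambda'y_j|\le3\sqrt{bT}\le0.15$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ in that
range, the objective is within $27T\sqrt{bT}$ of $\lambda'S-\lambda'V\lambda/2$.
On the boundary it is therefore at most $3T-4.5T+1.35T<0$. It is concave and
vanishes at $0$, so its supremum is reached inside. The quadratic function has
its maximum $T/2$ inside as well.
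\end{proof}

The next lemma passes from cycles to the actual blocks.

\begin{lemma}\label{transfer}
Let $D_n\subset\cA$ be deterministic and $v\in[1,\infty]$. Suppose that,
uniformly over $A\in D_n$, the intervals of $\cP_A(N_n)$ have length $\op(n)$ and
the eigenvalues of $\widetilde V_A/n$ lie between $1-\op(1)$ and $v+\op(1)$.
Then, uniformly over $A\in D_n$,
\[
T_n/v-\op(1)\le2r_n(\theta_0;A)\le T_n+\op(1).
\]
\end{lemma}

\begin{proof}
For a time $i\le n$ in cycle $j$, put $c(i)=\min(j,N_n)$ and
$e(i)=W_i-W_{\tau(c(i))}$, so that $\|e(i)\|\le Z_j$. The block between two
consecutive visits $i<i'$ to $A$ has sum
\[
Y\big((c(i),c(i')]\big)+e(i')-e(i).
\]
The nonempty intervals $(c(i),c(i')]$ are the members of $\cP_A(N_n)$, except
possibly its first and last members. The two dropped blocks decompose in the
same way, with an extra term $Y_0$ for the first. By \eqref{tight}, all block
sums are $\op(\sqrt n)$ and the complete blocks add up to $W_n+\op(\sqrt n)$,
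uniformly over $D_n$. By Lemma~\ref{quad}, it remains to show that the
eigenvalues of $V_n(A)/n$ obey the bounds assumed for $\widetilde V_A/n$.

Consider first a fixed atom $A$. Let $J$ be the index of the second marked
cycle. It is a stopping time with $\EE J^2<\infty$, so $\sum_{j=1}^JZ_j$ is
square integrable by Wald's second identity. Cycles $1,\dots,J$ contain the
block that starts at the first visit to $A$ after $\tau(0)$. Hence
$\textbf{H1}(2,m)$ holds at $A$. By the law of large numbers, $V_n(A)/n$
converges to the matrix $\Sigma$ computed at $A$. That matrix is the covariance
of the limit law of $W_n/\sqrt n$, so it is $\mathrm{Id}$.

Now let $\eta>0$. A cycle visits finitely many atoms, so there is a finite
$\mathcal F\subset\cA$ with
\[
\EE\big[Z_1^2\,\ind\{\text{cycle }1\text{ visits an atom of }\cA\setminus\mathcal F\}\big]\le\eta .
\]
The atoms of $\mathcal F$ have just been dealt with. Let $A\notin\mathcal F$.
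The differences $e(i')-e(i)$ with $i,i'$ in the same cycle $j$ have norms adding
up to at most $Z_j$. Each cycle takes part in at most two other differences.
Thus $\sum\|e(i')-e(i)\|^2$ is at most $5$ times the sum of $Z_j^2$ over the
cycles $0\le j\le N$ that visit $A$. This is at most $5\eta N+\op(n)$, uniformly
over $A\notin\mathcal F$. By Minkowski's inequality, for every unit vector $u$,
\[
\big|(u'V_n(A)u)^{1/2}-(u'\widetilde V_Au)^{1/2}\big|\le(5\eta N)^{1/2}+\op(\sqrt n),
\]
where the last term does not depend on $u$ or $A$. Since $\eta$ is arbitrary,
the lemma follows.
\end{proof}

In the next two lemmas $u$ is a fixed unit vector, $\xi_j=u'Y_j$ and
$\sigma^2=\EE\xi_1^2=\bar\tau$. For an integer $H\ge1$, $I^H$ denotes the first
$\min(|I|,H)$ elements of the interval $I$.

\begin{lemma}\label{short}
Let $D\subset\cA$ be finite and nonempty, and $\delta\in(0,1)$. With probability
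at least $1-\delta$, for all $A\in D$ and $L\le N$,
\[
\Big|\sum_{I\in\cP_A(L)}\Big(\xi(I^H)^2-\sum_{j\in I^H}\xi_j^2\Big)\Big|
\le12\sigma^2\sqrt{\frac{HN}\delta\log\frac{4|D|}\delta}.
\]
\end{lemma}

\begin{proof}
If $j\in I^H$ for some $I\in\cP_A(N)$, let $U_j^A$ be the sum of the $\xi_i$ that
precede $j$ in $I$. Otherwise let $U_j^A=0$. Then $U_j^A$ is a function of
cycles $1,\dots,j-1$, and the sum in the statement equals $2Q_L^A$, where
$Q_L^A=\sum_{j\le L}U_j^A\xi_j$.

As in \citet{BT08}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
\[
\exp\Big(tQ_L^A-\frac{t^2}2\sum_{j\le L}(U_j^A)^2(\xi_j^2+\sigma^2)\Big)
\]
is a supermartingale in $L$, for each real $t$. Let $U_j^*$ be the largest value
of $|\xi_{j-h}+\dots+\xi_{j-1}|$ over $0\le h<\min(H,j)$. It dominates
$|U_j^A|$ for all $A$ at once. By Doob's inequality,
$\Gamma=\sum_{j\le N}(U_j^*)^2(\xi_j^2+\sigma^2)$ has mean at most
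$8HN\sigma^4$. With $y=16HN\sigma^4/\delta$ we get $\PP(\Gamma>y)\le\delta/2$.
The maximal inequality for the supermartingale, at $t=\pm x/y$, gives
\[
\PP\Big(\max_{L\le N}|Q_L^A|\ge x,\ \Gamma\le y\Big)\le2e^{-x^2/(2y)} .
\]
Take $x^2=2y\log(4|D|/\delta)$ and sum over $A\in D$.
\end{proof}

For long intervals we use the following case of the Fuk--Nagaev inequality of
\citet{EL08}. Let $\zeta_j$ be finitely many independent centered vectors in a
finite-dimensional normed space. Let $\Lambda$ be the supremum of
$\sum\EE[\phi(\zeta_j)^2]$ over the linear forms $\phi$ of norm at most one. For
$\eta>0$ and $x>0$,
\begin{equation}\label{FN}
\PP\Big(\Big\|\sum\zeta_j\Big\|\ge2\,\EE\Big\|\sum\zeta_j\Big\|+x\Big)
\le\exp\Big(-\frac{x^2}{(2+\eta)\Lambda}\Big)+\frac{c_\eta}{x^3}\sum\EE\|\zeta_j\|^3,
\end{equation}
where $c_\eta$ depends on $\eta$ only.

\begin{lemma}\label{long}
Let $R\to\infty$, $H=\lfloor N/R\rfloor\to\infty$ and $\varphi_n\to0$. The
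following bounds hold uniformly over all families of disjoint intervals
$I\subset[1,N]$, each longer than $H$, of total length at most $\varphi_nN$.
\begin{enumerate}
\item[(i)] $\sum_I\big(\xi(I^H)^2+\sum_{j\in I}\xi_j^2\big)=\op(N)$.
\item[(ii)] If $\limsup\varphi_n\log\log R\le\beta<\infty$, then
$\sum_I\xi(I)^2\le(2\beta+\op(1))\sigma^2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0\le i<N/H$, let $\rho_i$ be the maximum of $|\xi(I)|$ over the
intervals $I\subset(iH,(i+2)H]$. The variables $\rho_i^2/H$ are uniformly
integrable as $H$ varies. (Split $\xi_j$ into a bounded part and a part of small
variance, and apply Doob's inequality in $L^4$ and $L^2$.) The first element of
each member $I$ of the family lies in some $(iH,(i+1)H]$, and these $i$ are
distinct. There are at most $\varphi_nN/H$ members. So for every $t>0$ the sum
in (i) is at most
\[
2t\varphi_nN+\sum_i(\rho_i^2-tH)_++\sum_{j\le N}(\xi_j^2-t)_+ .
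\]
Take expectations, and let $n$ and then $t$ tend to infinity.

(ii) Fix $\eta\in(0,1/4)$ and put $\ell_i=(1+\eta)^iH$. Say that $I$ has scale
$i$ if $\ell_i\le|I|<\ell_{i+1}$. There are $\mathcal O(\log R)$ scales. For $I$
of scale $i$, write $\xi(I)=a(I)+b(I)+d(I)$, where
\[
b(I)=\sum_{j\in I}\xi_j\ind\{\xi_j^2>\ell_i\},\qquad
d(I)=|I|\,\EE[\xi_1\ind\{\xi_1^2\le\ell_i\}] .
\]
Thus $a(I)$ is a sum of truncated and centered variables.

Let $\epsilon_n=\EE[\xi_1^2\ind\{\xi_1^2>H\}]$, which tends to zero. We have
$|d(I)|\le|I|\epsilon_n/\sqrt{\ell_i}$, so $\sum_Id(I)^2\le2\epsilon_n^2N$. If two
indices $j\ne j'$ contribute to the same $b(I)$, then
$|j-j'|<2\ell_i<2|\xi_j\xi_{j'}|$. Hence, for every family,
\[
\sum_Ib(I)^2\le\sum_{j\le N}\xi_j^2\ind\{\xi_j^2>H\}
+\sum_{j\ne j'\le N}|\xi_j\xi_{j'}|\,
\ind\{\xi_j^2>H,\ \xi_{j'}^2>H,\ |j-j'|<2|\xi_j\xi_{j'}|\}.
\]
The right side has mean at most $N\epsilon_n+4N\epsilon_n^2=o(N)$.

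We turn to $a(I)$. At scale $i$, consider the windows of length
$(1+2\eta)\ell_i$ that start at the multiples of $\eta\ell_i$ below $N$. There
are at most $2N/(\eta\ell_i)$ of them. Each interval of scale $i$ lies in one of
them. For large $n$ a window holds at most $(1+3\eta)\ell_i<2\ell_i$ integers,
and so at most one interval of scale $i$ from a given family.

For such a window, let $\rho$ be the largest absolute value of a sum of the
truncated and centered variables over a subinterval. This is the sup norm of a
sum of independent vectors indexed by the subintervals. We have
$\Lambda\le(1+3\eta)\sigma^2\ell_i$, and $\EE\rho\le6\sigma\sqrt{\ell_i}$ by
Doob's inequality. Put $t=2(1+6\eta)\sigma^2\log\log R$, and note that
$(2+\eta)(1+3\eta)\le2(1+4\eta)$. For large $n$ and all $y\ge\sqrt t$,
\eqref{FN} gives
\[
\PP(\rho>y\sqrt{\ell_i})\le\exp\Big(-\frac{y^2}{2(1+5\eta)\sigma^2}\Big)+\frac{c\,\omega_i}{y^3},
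\qquad\omega_i=\frac{\EE[|\xi_1|^3\ind\{\xi_1^2\le\ell_i\}]}{\sqrt{\ell_i}} .
\]
Integrating,
\[
\EE(\rho^2-t\ell_i)_+\le c\,\ell_i\big[(\log R)^{-(1+6\eta)/(1+5\eta)}+\omega_i\big].
\]
Summing a geometric series gives
$\sum_i\omega_i\le c\,\EE[\xi_1^2\min(1,|\xi_1|/\sqrt H)]\to0$. The sum of
$(\rho^2-t\ell_i)_+$ over all windows of all scales therefore has mean $o(N)$.
It follows that $\sum_Ia(I)^2\le t\varphi_nN+\op(N)$, uniformly over the
families. We conclude by Minkowski's inequality, letting $\eta\to0$.
\end{proof}

Finally we relate the number of visits to $g_A$. Let $L_A$ be the number of
visits to $A$ during cycles $1,\dots,N$. Then $l_n(A)\le L_A+\tau(0)$. A cycle
contributes nothing with probability $1-\pi_A$, and a geometric number of visits
with mean $s_A$ otherwise. For $0<z<1/s_A$ this yields
$\EE(1+z)^{L_A}\le e^{g_Ab}$, where $b=s_Az/(1-s_Az)$. Markov's inequality for
$(1+z)^{L_A}-1$ then gives
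\begin{equation}\label{count}
\PP(L_A\ge x)\le\frac{g_Ab\,e^{g_Ab}}{(1+z)^x-1},\qquad x>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{main}}

Lowering $k_n$ enlarges $\cA_n$, so we may assume $k_n\le(\log n)^2$. In (b) it
is enough to treat finite $C$. Fix $\delta\in(0,1/4)$ and $s'>s$, and put
\[
g=(1-\delta)k_n/s',\qquad D_n=\{A\in\cA:\ g_A\ge g\}.
\]
For large $n$ we have $|D_n|\le N\bar\tau/g\le n$.

\emph{Step 1: $\cA_n\subset D_n$ w.h.p.} The finitely many atoms with $s_A>s'$
belong to $D_n$ for large $n$. For $A\notin D_n$, apply \eqref{count} with
$x=(1-\delta/2)k_n$ and a small fixed $z$. We have
$g_Ab\le(1-\delta)k_nz/(1-s'z)$, so $\PP(L_A\ge x)\le c'g_Ae^{-ck_n}$ with
$c,c'>0$ not depending on $A$. Since $\sum_Ag_A\le N\bar\tau$ and
$k_n/\log n\to\infty$, the sum over $A\notin D_n$ tends to zero. The claim
follows because $\tau(0)$ is finite a.s.

\emph{Step 2: long intervals cover few cycles.} Let $\omega=g/\log n$, which
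tends to infinity. Put $R=\sqrt\omega\log n$ and $H=\lfloor N/R\rfloor$. Then
$\log\log R\sim\log_3n$. Call an interval \emph{long} if its length exceeds $H$.

Split the first cycles into $\lfloor N/h\rfloor$ consecutive groups of
$h=\lfloor\delta H\rfloor$ cycles. Let $G_A$ be the number of groups with no
cycle marked by $A$. For $A\in D_n$ the groups are unmarked independently, each
with probability at most $e^{-\lambda}$, where
$\lambda=gh/N\sim\delta\sqrt\omega$. Hence
\[
\log\EE e^{(1-\delta)\lambda G_A}\le\frac Nhe^{-\delta\lambda}=o(\log n).
\]
By a union bound, w.h.p.\ $(1-\delta)\lambda G_A\le(1+\delta)\log n$ for all
$A\in D_n$. In a long interval $I$ of $\cP_A(N_n)$, only the last cycle can be
marked. So unmarked groups cover at least $|I|-1-2h\ge(1-3\delta)|I|$ of its
cycles. W.h.p., for all $A\in D_n$, the long intervals therefore have total
length at most $\varphi_nN$, where
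\[
\varphi_n=\frac{1+\delta}{(1-\delta)(1-3\delta)}\,\frac{\log n}g\longrightarrow0 .
\]
In particular all intervals have length at most $\max(H,\varphi_nN)=o(n)$.

\emph{Step 3: the variance.} Since $H\log n/N\to0$, the bound of
Lemma~\ref{short} for $D=D_n$ is $o(N)$ at any fixed confidence level. Together
with Lemma~\ref{long}(i), this gives, uniformly over $A\in D_n$,
\[
\sum_{I\in\cP_A(N_n),\,|I|\le H}\xi(I)^2=\sum_{j\le N_n}\xi_j^2+\op(n)=n+\op(n).
\]
By polarization, the intervals that are not long contribute
$n\,\mathrm{Id}+\op(n)$ to $\widetilde V_A$. The long ones contribute a positive
semidefinite matrix. Lemma~\ref{transfer} with $v=\infty$ and Step~1 prove (a).

In case (b), Lemma~\ref{long}(ii) applies with
\[
\beta=\frac{1+\delta}{(1-\delta)^2(1-3\delta)}\,\frac{s'}C .
\]
Use it for each $u$ in a finite net of the unit sphere, as fine as we wish. The
contribution of the long intervals then has operator norm at most
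$(2\beta+\op(1))n$, uniformly over $D_n$. Apply Lemma~\ref{transfer} with
$v=1+2\beta$, and let $\delta\downarrow0$ and $s'\downarrow s$. \qed

\subsection{Proof of Theorem~\ref{poly}}

Choose $x=cn^{1/\kappa}$ with $x\le k_n/2$ for large $n$, and let
$D_n=\{A:\ g_As_A>x/8\}$. The numbers of visits to the various atoms during a
cycle add up to at most its length. By Jensen's inequality,
\[
\sum_A\pi_As_A^\kappa\le\EE_O[\tau_O^\kappa]<\infty .
\]

Let $A\notin D_n$. Take $z=1/(2s_A)$ in \eqref{count} and put $y=x/s_A$. Then
$b=1$, $g_A\le y/8$ and $(1+z)^x\ge e^{y/3}$, so
\[
\PP(L_A\ge x)\le g_A\frac{e^{y/8}}{e^{y/3}-1}\le c'g_Ay^{-\kappa}\le c'\pi_As_A^\kappa .
\]
Every fixed atom is in $D_n$ for large $n$. By dominated convergence, the sum of
these bounds over $A\notin D_n$ tends to zero. Thus $\cA_n\subset D_n$ w.h.p.

For $A\in D_n$ we have $g_A^{1-\kappa}\le g_A(8s_A/x)^\kappa\le c'\pi_As_A^\kappa$,
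and $g_A\to\infty$ for each fixed $A$. Dominated convergence now gives
$\sum_{A\in D_n}g_A^{1-\kappa}\to0$. Split $D_n$ into the classes
$D^r=\{A\in D_n:\ 2^r\le g_A<2^{r+1}\}$. For large $n$ we get
$|D^r|\le2^{(r+1)(\kappa-1)}$, and the smallest $r$ with $D^r\neq\emptyset$, say
$r_0$, tends to infinity.

Let $H_r=\lceil N2^{-r/2}\rceil$. An interval of $\cP_A(N)$ longer than $H_r$
starts with $H_r$ unmarked cycles, either at index $1$ or just after a marked
cycle. For $A\in D^r$ this has probability at most
$(1+2^{r+1})\exp(-2^{r/2})$. Summing over $A\in D^r$ and $r\ge r_0$, we see that
w.h.p.\ no such interval exists. In particular all intervals have length $o(n)$.

Apply Lemma~\ref{short} to each nonempty $D^r$, with $H=H_r$ and
$\delta=2^{-r/4}$. The failure probabilities add up to $o(1)$. As $2^r\le N$,
we have $H_r\le2N2^{-r/2}$, and the bounds are at most $c'N\sqrt r\,2^{-r/8}$.
This is $o(n)$ uniformly over $r\ge r_0$. By polarization
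$\widetilde V_A=n\,\mathrm{Id}+\op(n)$ uniformly over $D_n$, and
Lemma~\ref{transfer} with $v=1$ concludes. \qed

\subsection{Proof of Theorem~\ref{commute}}

Choose a finite $\mathcal F\subset\cA$ such that the atoms outside $\mathcal F$
have total mass less than $\mu(O)$. By the ergodic theorem,
$\widehat O_n\in\mathcal F$ w.h.p. The proof of Lemma~\ref{transfer} shows that
$\textbf{H1}(2,m)$ holds at every atom, with the same $\Sigma$. Each member of
$\mathcal F$ can therefore serve as the reference atom, and it suffices to prove
the theorem with $O$ in place of $\widehat O_n$.

The number of complete blocks at $A$ that visit $O$ is at most the number of
marked cycles among $1,\dots,N$. The latter is binomial and satisfies
\eqref{count} with $s_A$ replaced by $1$. So Step~1 of the proof of
Theorem~\ref{main} holds with $s=1$. Steps~2 and~3 do not use \textbf{HC}. \qed

\subsection{Proof of Theorem~\ref{iid}}

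In this proof $\xi_i=f(X_i)$, and $\xi=(\xi_1,\dots,\xi_n)$. These variables are
i.i.d., symmetric and bounded, with variance one. By Donsker's theorem, their
sums over intervals of length $o(n)$ are uniformly $\op(\sqrt n)$.

We choose a target number of visits $g$.
\begin{itemize}
\item In case (a), $g=\gamma\log n$, where $\limsup k_n/\log n<v\gamma$ and
$\gamma(1-v)<1$.
\item In case (b), $g=\gamma\log n\,\log_3n$, where
$\limsup k_n/(\log n\,\log_3n)<\gamma$ and $\gamma(v-1)<2$.
\end{itemize}
Fix $\varepsilon\in(0,1)$, so small that $\gamma(v-1)<2-\varepsilon$ in
case~(b). Since $q_{h+1}/q_h\to1$, we can choose a group, depending on $n$,
whose states have probability $q\sim g/n$. It has $n^{1-o(1)}$ states.

Put $R=\lfloor\sqrt g\rfloor$, so that $\log\log R\sim\log_3n$. Divide the time
axis into $R$ consecutive \emph{cells} of length $w=\lfloor n/R\rfloor$. Fewer
than $R$ times are left over at the end.

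\emph{Step 1: choice of the gaps.} Let $Q\ge2$ be a fixed integer, and
$d_i=Q^i\lfloor R^{1/4}\rfloor$ for
$1\le i\le i^*=\lfloor\log R/(4\log Q)\rfloor$. Thus $d_i\le\sqrt R$. For a cell
$x\le R-2\sqrt R$, let $S(x,i)$ be the sum of $\xi$ over the run of $d_i$ cells
that starts with $x$. Call $x$ \emph{good} if, for some $i\le i^*$,
\[
S(x,i)^2\le\varepsilon d_iw\ \text{ in case (a)},\qquad
S(x,i)^2\ge(2-\varepsilon)d_iw\log\log R\ \text{ in case (b)} .
\]
The probability of being good does not depend on $x$. We show that it tends to
one.

In case (a), the finite-dimensional laws of $(S(x,i)/\sqrt{d_iw})_i$ converge to
those of a stationary Gaussian autoregression with coefficient $Q^{-1/2}$. That
sequence enters $(-\sqrt\varepsilon,\sqrt\varepsilon)$ a.s., and $i^*\to\infty$.

In case (b), the increment $S(x,i)-S(x,i-1)$ is symmetric and independent of the
earlier ones. Its variance is $(1-1/Q)d_iw$. Choose $Q$ with
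$(1-\varepsilon/2)/(1-1/Q)<1-\varepsilon/4$. By the Berry--Esseen theorem, whose
error is $\mathcal O(w^{-1/2})$, the increment exceeds
$((2-\varepsilon)d_iw\log\log R)^{1/2}$ with probability at least
$(\log R)^{-1+\varepsilon/4}$. By symmetry, the same bound holds for an increment
of that size having the sign of $S(x,i-1)$, conditionally on the past. Hence $x$
fails to be good with probability at most
$\exp(-(i^*-1)(\log R)^{-1+\varepsilon/4})\to0$.

All but $\op(R)$ cells are thus good. Scan the cells from the second one up to
$R-2\sqrt R$. At a cell that is not good, move to the next. At a good cell, take
the shortest qualifying run as a \emph{gap}, skip the cell that follows it, and
resume. The gaps are separated from each other, avoid the first and last cells,
and have lengths $o(n)$. At most one cell is skipped per gap, so the gaps cover
$n-\op(n)$ times.

Retain the gaps in order. In case (a), stop when their total length reaches
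$(1-v)n$. In case (b), stop when the total of their squared sums reaches
$(v-1)n$. Both targets are reached w.h.p. Write $\varphi n$ for the total length
of the retained gaps and $\psi n$ for the total of their squared sums. Each gap
contributes $\op(n)$ to either total, so
\begin{align*}
\text{(a)}\quad&\varphi=1-v+\op(1),&&\psi\le\varepsilon;\\
\text{(b)}\quad&\psi=v-1+\op(1),&&\varphi\le\psi/((2-\varepsilon)\log\log R).
\end{align*}
In both cases there is $\delta>0$ such that, w.h.p.,
\begin{equation}\label{budget}
|1-\varphi+\psi-v|\le2\varepsilon,\qquad g\varphi\le(1-3\delta)\log n,\qquad
g(1-\varphi)\ge(1+\delta)(k_n+1).
\end{equation}
Let $J$ be the union of the cells outside the retained gaps. It is a function of
$\xi$.

\emph{Step 2: typical sets of visits.} Let $\cM\subset[1,n]$ be the set of
visits to one state of the chosen group. Cut each cell into \emph{pieces}, after
each element of $\cM$. The first and last pieces of a cell are its \emph{end
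pieces}. For some $\varepsilon_n\to0$, the following hold w.h.p.
\begin{enumerate}
\item[(T1)] Each cell contains at least $(1-\varepsilon_n)g/R$ elements of
$\cM$, and $|\cM|\le2g$.
\item[(T2)] $\sum_{\text{cells}}\big|\sum_{\text{pieces }I\text{ of the cell}}\xi(I)^2-w\big|\le\varepsilon_nn$.
\item[(T3)] $\sum_{\text{end pieces }I}\xi(I)^2\le\varepsilon_nn$.
\item[(T4)] Both $+$ and $-$ occur between any two elements of $\cM$.
\end{enumerate}
Indeed, (T1) is Chernoff's bound, as $wq\sim g/R\geq\sqrt g$. Given $\cM$, the
$\xi_i$ vanish on $\cM$. Elsewhere they are i.i.d., symmetric and bounded, with
variance $1/(1-q)$. So the conditional variance of the inner sum in (T2) is at
most $c\sum|I|^2$, and $\EE\sum|I|^2\le2w/q$. Its conditional mean differs from
$w$ by $\mathcal O(\sqrt{wq})$ in $L^1$. The left side of (T2) thus has mean
$\mathcal O(R\sqrt{w/q})=o(n)$. The left side of (T3) has mean
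$\mathcal O(R/q)=o(n)$. Finally, (T4) fails with probability
$\mathcal O(nq^2)=o(1)$.

These four conditions depend only on $\xi$ and $\cM$. Given $\xi$, call a subset
of $\{i\le n:\xi_i=0\}$ \emph{typical} if it satisfies them. Call it
\emph{suitable} if it is the intersection of $J$ with a typical set.

\emph{Step 3: some state has a suitable set of visits.} We condition on $\xi$.
W.h.p., $\xi$ satisfies \eqref{budget}, each cell contains $(1+o(1))w/2$ zeros
of $\xi$, and $\cM$ is typical with conditional probability at least $1/2$. Fix
such a $\xi$.

Each zero of $\xi$ belongs to $\cM$ independently, with probability $2q$. The
set $\cM$ is suitable as soon as $\cM\cap J$ is suitable and $\cM\subset J$, and
these two events are independent. The conditional probability that $\cM$ is
suitable is therefore at least
\[
\tfrac12(1-2q)^{(1+o(1))\varphi n/2+R}\ge n^{-1+2\delta}
\]
for large $n$. The group has $n^{1-o(1)}$ states, so the number $K$ of those with
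a suitable set of visits satisfies $\EE[K\mid\xi]\ge n^\delta$.

Let $n_0$ be the number of zeros of $\xi$. Take two states of the group, and two
suitable sets with $a\le4g$ elements in all. The probability that these are
their respective sets of visits is zero if the sets meet. Otherwise it equals
\[
(2q)^a(1-4q)^{n_0-a}\le(1-4q)^{-4g}\,(2q)^a(1-2q)^{2n_0-a},
\]
which is at most $1+o(1)$ times the product of the two marginal probabilities.
Hence $\EE[K(K-1)\mid\xi]\le(1+o(1))\EE[K\mid\xi]^2$. By Chebyshev's inequality,
$K\ge1$ w.h.p.

\emph{Step 4: the statistic.} Let $A$ be a state with a suitable set of visits.
By (T1) and \eqref{budget}, $l_n(A)\ge k_n$. The most visited state is $+$ or
$-$ w.h.p., so (T4) gives $\tilde l_n(A)=l_n(A)$. Every cell of $J$ contains a
visit, so $h_n(A)\le(\sqrt R+2)w+R=o(n)$.

The complete blocks at $A$ are of two kinds. The first kind are the pieces of
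the cells of $J$ that are not end pieces. By (T2) and (T3), their squared sums
add up to $(1-\varphi)n+o(n)$. A block of the second kind joins two successive
cells of $J$. It consists of two end pieces and, if the cells are not adjacent,
one retained gap. By (T3) and Minkowski's inequality,
$V_n(A)/n=1-\varphi+\psi+o(1)$. Thus $|V_n(A)/n-v|\le3\varepsilon$ w.h.p.

For any atom, replacing $\theta_0=0$ by $\theta$ in the block sums changes the
square root of their sum of squares by at most $|\theta|\sqrt{nh_n(A)}$. Now
$\bar f_n=\mathcal O_\nu(n^{-1/2})$ and $\varepsilon$ is arbitrarily small, so
the minimum of \eqref{rule} is $\op(1)$. Therefore $h_n(\widehat A^v_n)=\op(n)$.
By the same bound, the squared block sums at $\widehat A^v_n$ and
$\theta=t/\sqrt n$ add up to $vn+\op(n)$. Each block sum is $\op(\sqrt n)$,
including the two dropped ones. The complete ones thus add up to
$W_n-t\sqrt n+\op(\sqrt n)$, and Lemma~\ref{quad} gives the result. \qed

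\subsection{Proof of Theorem~\ref{sticky}}

Since $(k_n+1)^\kappa/n\to0$, we can choose $n_1<n_2<\cdots$ such that
$b_i=k_{n_i}+1$ satisfies $i\,b_i^\kappa/n_i\le2^{-i-1}$. The state space
consists of a state $O$, where $f=0$, and of families indexed by $i\ge1$. Family
$i$ has $2n_i$ states, with $f=1$ on half of them and $f=-1$ on the others.

From $O$ the chain moves to each state of family $i$ with probability
$i/(2n_i^2)$. It stays at $O$ with the remaining probability, which is at least
$1/2$. From a state of family $i$ it returns to $O$ with probability $1/b_i$,
and otherwise stays where it is. It starts at $O$. This chain is irreducible and
aperiodic, and
\[
\EE_O[\tau_O^\kappa]\le1+c\sum_i\frac{i\,b_i^\kappa}{n_i}<\infty .
\]
As $f$ is bounded and $\kappa\ge2$, $\textbf{H1}(2,m)$ holds. By symmetry
$\theta_0=0$, and clearly $\Sigma>0$.

The rule selects an admissible state other than $O$ whose complete blocks all
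have length one, if there is such a state. Otherwise it selects any admissible
state.

Take $n=n_i$ and let $i\to\infty$. The first $\lfloor n/(2\bar\tau)\rfloor$
excursions from $O$ end before time $n$ w.h.p. Each of them spends at least
$b_i$ steps in a state of family $i$ with probability
$(i/n)(1-1/b_i)^{b_i-1}\ge i/(en)$. So w.h.p.\ one of them does. Among the first
$n$ excursions, the expected number of pairs that enter the same state of family
$i$ is at most $i^2/(4n_i)\to0$. Hence w.h.p.\ some state of family $i$ is
entered exactly once and has at least $k_n$ complete blocks, all of length one.

On this event the block sums at the selected state are all equal to $1$ or all
equal to $-1$, when $\theta=\theta_0$. Therefore
$r_n(\theta_0;\widehat A_n)=\infty$. \qed

\end{document}
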